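# Minimax Rates for Testing a Normal Mean Vector with Unknown Covariance in One-Round Distributed Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $k$ machines holds $m$ observations from $N_p(\mu,\Sigma)$ and sends $b$ bits to a hub in one round. The hub tests $\mu=\mu_0$, with $\Sigma$ unknown and unrestricted. We study the smallest squared Mahalanobis distance that can be detected. Put $n=km$ and $\nu=m-p+1$, and assume that $m>p$, or that $m=p$ and $k$ exceeds a constant. With a shared random seed and $b\le\min(p,\nu)$, the minimax rate is $\sqrt{p/(n\nu)}$ if $kb\le\min(p,\nu)$, and $\log\{1+\min(p,kb)/\nu\}/(k\sqrt b)$ otherwise. When $p/m$ stays below a constant less than one, we obtain the rate for every $b$. It equals the known-covariance rate, and it improves on the rate $\sqrt{kp}/n$ of the averaged Hotelling test when $k\min(b,p)\gg p$. When $p/m$ approaches one, an unknown covariance can cost a logarithmic or a polynomial factor. We also find the rate for one-bit messages without a shared seed, which has an intermediate regime $k^{-3/4}$. For $m<p$, no one-round test with finitely many bits has worst-case power above its size.

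**Key words:** mean test, communication constraint, unknown covariance, step-down procedure, minimax separation.

## 1 Introduction

When a large sample is spread over many machines, a test has to be assembled from short local summaries. It is then natural to ask how much power is lost, and how much of the loss is unavoidable.

In this paper, $n=km$ independent $N_p(\mu,\Sigma)$ observations are divided evenly among $k$ machines, and we test
$$H_0:\mu=\mu_0\quad\text{versus}\quad H_1:\mu\ne\mu_0 .$$
The positive definite matrix $\Sigma$ is unknown, and the signal is measured by $\Delta=(\mu-\mu_0)^\top\Sigma^{-1}(\mu-\mu_0)$. Du and Zhao (2021) averaged the $k$ local Hotelling statistics. For $k,m\to\infty$ and $p/m\to r<1$, they showed that the power tends to one if $\Delta\gg\sqrt{kp}/n$, whereas the centralized test needs only $\Delta\gg\sqrt p/n$.

Optimal rates are available when $\Sigma=I_p$ is known. Following Acharya et al. (2020) and Szabó et al. (2022), Szabó et al. (2023) determined them for every bit budget, with and without shared randomness. Vuursteen et al. (2023) treated combinations of real-valued statistics. Canonne and Nimitt (2026) gave protocols for short seeds and unequal machines. The optimal protocols in these papers rely on all machines working in the same whitened coordinates. If $\Sigma$ is unknown and $p$ is comparable to $m$, no machine can estimate those coordinates consistently. For univariate estimation, the communication cost of an unknown variance was studied by Cai and Wei (2022).

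We determine the minimax rate for unknown $\Sigma$ in one round, for all $m>p$, and for $m=p$ once $k$ exceeds a constant. Theorem 1 allows a shared seed and $b\le\min(p,m-p+1)$ bits per machine. Theorem 2 treats one bit without a shared seed. In the regime of Du and Zhao (2021), every budget is covered for tests with a shared seed. There the factor $\sqrt k$ in their rate is replaced by $\min\{\sqrt k,\sqrt{p/\min(b,p)}\}$, so $p$ bits per machine give the centralized rate. Near $m=p$, our lower bounds can exceed the known-covariance rates by unbounded factors, and our tests attain them. Theorem 3 shows that one-round testing with finitely many bits is impossible for $m<p$.

The tests combine the step-down statistics of Roy (1958) with voting, shared random projections and allocation of coordinates to machines. The last three devices come from the known-covariance papers above. The lower bounds average over triangular transformations, in the spirit of Giri et al. (1963). They also use the Fisher information of a quantized message, as in Barnes et al. (2020). The main new step is a martingale inequality that limits the information a machine can convey without knowing $\Sigma$.

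Section 2 constructs the tests and gives the rates for $m\ge p$. Section 3 treats $m<p$. Section 4 discusses what remains open, and Section 5 contains the proofs.

## 2 One Sample Mean Test with Limited Communication

### 2.1 Distributed tests and the known-covariance rates

We take $\mu_0=0$ without loss of generality. Machine $l$ sends $Y_l\in\{0,1\}^b$, computed from its data, a private random seed and, if permitted, a seed shared by all machines and the hub. The seeds are independent of each other and of the data. The hub applies a possibly randomized test to $Y_1,\dots,Y_k$ and the shared seed. All maps are jointly measurable.

Fix $\alpha\in(0,1/2)$. A test *detects* $\delta$ if, for every $\Sigma$, it rejects with probability at most $\alpha$ under $H_0$, and with probability at least $1-\alpha$ when $\Delta\ge\delta$. Let $\Delta_b^{\rm sh}$ and $\Delta_b^{\rm pr}$ be the infima of the detectable $\delta$ with and without a shared seed. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\alpha$. We write $\wedge,\vee$ for minimum and maximum.

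For known $\Sigma=I_p$, Theorems 3.1 and 3.2 of Szabó et al. (2023) show that the corresponding quantities have the orders
$$\frac{\sqrt p}{n}\Big(\sqrt k\wedge\sqrt{\frac p{b\wedge p}}\Big)\qquad\text{and}\qquad\frac{\sqrt p}{n}\Big(\sqrt k\wedge\frac p{b\wedge p}\Big).\tag{2.1}$$

### 2.2 Step-down tests in distributed frameworks

Assume $m\ge p$, and put
$$\nu_j=m-j+1,\qquad \nu=\nu_p,\qquad d=p\wedge\nu,\qquad H_q=\sum_{j>p-q}\nu_j^{-1}.$$
Then $p/m\asymp d/\nu$ and $H_q\asymp\log(1+q/\nu)$ for $1\le q\le p$.

Let $X_1,\dots,X_p\in\mathbb R^m$ be the columns of a local data matrix. Regress both $X_j$ and the vector of ones $\mathbf 1$ on $X_1,\dots,X_{j-1}$, and let $v_j$ be the cosine of the angle between the two residuals. For $\nu_j\ge2$, this is an increasing function of Roy's step-down $t$ statistic. For $\nu_j=1$, it is a sign.

The law of $(v_1,\dots,v_p)$ depends only on $\theta=L^{-1}\mu$, where $\Sigma=LL^\top$ is the Cholesky factorization. All machines therefore report on the same vector $\theta$, although none of them knows $L$.

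We use three procedures, each run on a group of $K$ machines.

**Algorithm 1 (vote on the first $s<m$ coordinates).**

1. Each machine reports whether its Hotelling statistic for the first $s$ coordinates exceeds the null median.
2. The hub rejects if the fraction of positive reports exceeds $1/2+C/\sqrt K$.

**Algorithm 2 (projection of the last $q$ coordinates, shared seed).**

1. The seed supplies a $b\times q$ standard Gaussian matrix $A$ and independent standard Cauchy variables $t_{li}$, for $l\le K$ and $i\le b$.
2. Machine $l$ computes $x_l=A(v_{p-q+1},\dots,v_p)^\top/\sqrt{H_q}$ and sends the bits $Y_{li}=1\{t_{li}<x_{li}\}$.
3. The hub sets $\xi_{li}=\pi(1+t_{li}^2)(Y_{li}-1\{t_{li}<0\})$. It rejects if $S=\sum_{l\ne l'}\xi_l^\top\xi_{l'}/\{K(K-1)\}$ exceeds $C\sqrt b/K$.

**Algorithm 3 (signs of the last $q$ coordinates, no seed).**

1. Put $W=\sum_{j>p-q}\nu_j^{-2/3}$. Assign $K_j=\lfloor K\nu_j^{-2/3}/W\rfloor$ machines to each $j>p-q$. Each of them sends $\operatorname{sign}v_j$.
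2. Let $S_j$ be the average product of these signs over pairs of distinct machines. The hub rejects if $S=\sum_jS_j/\nu_j$ exceeds $CW^{3/2}/K$.

The random thresholds in Algorithm 2 are the usual dithering device for unbiased quantization. As in Chen and Qin (2010), the statistics omit the diagonal terms.

### 2.3 The optimal separation rates

We use the following conditions, where $k_0$ is a sufficiently large constant depending only on $\alpha$.

- **(A1)** Either $m>p$, or $m=p$ and $k\ge k_0$.
- **(A2)** $1\le b\le d$.

**Theorem 1.** *Under (A1) and (A2),*
$$\Delta_b^{\rm sh}\asymp\begin{cases}\sqrt{\dfrac p{n\nu}},&kb\le d,\\[3mm] \dfrac1{k\sqrt b}\log\Big(1+\dfrac{p\wedge kb}{\nu}\Big),&kb>d.\end{cases}$$

**Theorem 2.** *Under (A1),*
$$\Delta_1^{\rm pr}\asymp\begin{cases}\sqrt{p/(n\nu)},&k\le d^2,\\ k^{-3/4},&d^2<k\le p^2,\\ p^{3/2}/n,&k>p^2.\end{cases}$$
*These rates are attained by deterministic tests.*

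Both theorems are nonasymptotic, and their proofs are in the Appendix. We first specialize them to the regime of Du and Zhao (2021).

**Corollary 1.** *Let $p\le\gamma m$ for a fixed $\gamma<1$. For all $k,b\ge1$, with constants depending on $\alpha$ and $\gamma$,*
$$\Delta_b^{\rm sh}\asymp\frac{\sqrt p}n\Big(\sqrt k\wedge\sqrt{\frac p{b\wedge p}}\Big),\qquad \Delta_1^{\rm pr}\asymp\frac{\sqrt p}{n}(\sqrt k\wedge p).$$

*Proof.* Here $\nu\asymp m$ and $d\asymp p$, so the theorems give the claims for $b\le d$. For $b>d$, we have $\Delta_b^{\rm sh}\le\Delta_d^{\rm sh}\lesssim\sqrt p/n$, and (2.1) gives the matching lower bound. ∎

In this regime, the rate $\sqrt{kp}/n$ is thus optimal among tests with a shared seed exactly when $k(b\wedge p)\lesssim p$. For $k\gg p$, one bit per machine already gives the better rate $p/n$.

Near $m=p$, the rates (2.1) can be unattainable. Take $m=p+1$, $b=1$ and $2\le k\le p$. Both known-covariance rates are $(kp)^{-1/2}$, while
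$$\Delta_1^{\rm sh}\asymp\frac{\log k}k,\qquad\Delta_1^{\rm pr}\asymp k^{-3/4}.$$
For $m=p+1$ and $k\ge p\ge2$, we get $\Delta_1^{\rm sh}\asymp(\log p)/k$, against $1/k$ for known covariance. This logarithmic factor remains however many machines there are. Bai and Saranadasa (1996) showed that Hotelling's test weakens as the dimension approaches the sample size. Theorems 1 and 2 show how much of this local loss is shared by every distributed test with the stated budgets.

## 3 One Sample Mean Test When the Dimension Exceeds the Local Sample Size

At $m=p$, no local Hotelling statistic on all $p$ coordinates exists, yet the rates above are finite. With one observation fewer per machine, testing is impossible, however large the pooled sample is.

**Theorem 3.** *Let $m<p$. For all finite $k$ and $b$, every one-round test with or without a shared seed, and every $\delta>0$,*
$$\inf_{(\mu,\Sigma):\,\Delta=\delta}P_{\mu,\Sigma}(\text{reject})\le\sup_\Sigma P_{0,\Sigma}(\text{reject}).$$
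*In particular, $\Delta_b^{\rm sh}=\Delta_b^{\rm pr}=\infty$.*

The proof uses nearly singular covariance matrices. It does not conflict with the high-dimensional test of Du and Zhao (2021), whose analysis restricts the spectrum of $\Sigma$.

## 4 Discussion

With a shared seed, an unknown covariance costs only a constant factor when $p/m$ stays below a constant less than one. The cost can be unbounded as $p/m\to1$, and one-round testing fails when $p>m$.

Two cases are not settled here: budgets $b>d$ when $p/m\to1$, and growing budgets without a shared seed. We have not optimized the constants. The results do not cover non-normal data or several rounds of communication.

## 5 Appendix

We write $|\cdot|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_r$ for the Euclidean, Frobenius, operator and $L^r$ norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

### 5.1 Lemmas for the upper bounds

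Let $\Delta_s=\sum_{j\le s}\theta_j^2$, which is the squared Mahalanobis distance of the first $s$ coordinates. Put $\bar\theta_j=1\wedge|\theta_j|$. For $s<m$, the local Hotelling statistic on these coordinates satisfies
$$T_s^2/(m-1)\sim\chi_s^2(m\Delta_s)/\chi_{m-s}^2,\tag{5.1}$$
with independent numerator and denominator (Anderson, 2003, Chapter 5).

**Lemma 1.** *Let $1\le s<m$ and $\rho_s=[s/\{m(m-s)\}]^{1/2}$.*

*(i) The level-$\alpha$ test based on one $T_s^2$ has power at least $1-\alpha$ if $\Delta_s\ge C\rho_s$.*

*(ii) For $K\ge C$, Algorithm 1 has level $\alpha/3$, and it has power at least $1-\alpha$ if $\Delta_s\ge C\rho_s/\sqrt K$.*

*Proof.* Put $a=s/2$ and $a'=(m-s)/2$. By (5.1), an increasing function of $T_s^2$ is distributed as $\mathrm{Beta}(a+N,a')$, where $N$ is Poisson with mean $m\Delta_s/2$. For $\gamma\in\{\alpha,1/2\}$, let $x$ be the upper $\gamma$ point of $\mathrm{Beta}(a,a')$, and set $h(i)=P\{\mathrm{Beta}(a+i,a')>x\}$. The incomplete beta recursion gives
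$$h(i+1)-h(i)=f_i(\operatorname{logit}x)/(a+i),$$
where $f_i$ is the density of the logit of $\mathrm{Beta}(a+i,a')$.

This density is log-concave. Its variance is a sum of two trigamma values, so it is at most $\sigma^2=3/a+3/a'\le12$. A log-concave density $f$ with distribution function $F$ and variance at most $\sigma^2$ satisfies $f\ge c\min(F,1-F)/\sigma$ (Bobkov, 1999, Proposition 4.1). Hence $h(i+1)-h(i)\ge c/\{\sigma(a+i)\}$ as long as $h(i)\le1-\gamma/2$. Since $a\sigma\asymp m\rho_s\ge1$ and $\sigma\le4$, summation gives
$$h(N)\ge\min\big[1-\gamma/2,\ \gamma+c\log\{1+N/(m\rho_s)\}\big].$$

Part (i) follows by Chebyshev's inequality for $N$. For (ii), use $P(N\ge1)\gtrsim EN$ if $EN\le1$, and $P(N\ge EN/2)\gtrsim1$ otherwise. A positive report then has probability at least $1/2+c(1\wedge\Delta_s/\rho_s)$. Chebyshev's inequality for the vote finishes the proof. ∎

**Lemma 2.** *For every $\theta$ and $j$,*
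$$\|v_j\|_6^2\lesssim\nu_j^{-1}+\bar\theta_j^2,\qquad\|E(v_j\mid X_{<j})\|_2\lesssim\bar\theta_j.$$
*If $\Delta_{p-1}\le1$, then $|Ev_j|\gtrsim\bar\theta_j$ and $|E\operatorname{sign}v_j|\gtrsim1\wedge\sqrt{\nu_j}|\theta_j|$. Both means vanish under $H_0$.*

*Proof.* Let $\ell_j$ be the length of the residual of $\mathbf 1$. The residual space has dimension $\nu_j$. So, given $X_{<j}$,
$$v_j\sim\frac{g+x}{\{(g+x)^2+\chi^2_{\nu_j-1}\}^{1/2}},\qquad x=\theta_j\ell_j,$$
with $g$ standard normal and independent of the chi-square variable.

Also $\ell_j^2/m=\{1+T_{j-1}^2/(m-1)\}^{-1}$ for $j>1$, and $\ell_1^2=m$. Hence $\ell_j^2/m$ has the law of $\chi^2_{\nu_j}/\{\chi^2_{\nu_j}+\chi^2_{j-1}(m\Delta_{j-1})\}$. Comparison with the central beta law gives $E\ell_j^6\le15\nu_j^3$. If $\Delta_{j-1}\le1$, the denominator exceeds $8m$ with probability at most $1/4$. The numerator exceeds $\nu_j/4$ with probability at least $1/2$. In that case
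$$P(\ell_j^2\ge\nu_j/32)\ge1/4.\tag{5.2}$$

The conditional sixth moment of $v_j$ is $\lesssim(1+x^6)/\nu_j^3$. This is trivial for $\nu_j\le8$, and otherwise follows from the inverse moments of $\chi^2_{\nu_j-1}$.

The conditional mean $\psi(x)$ is odd and increasing. With $\varphi$ the standard normal density, for $x\ge0$,
$$\psi(x)=\int_0^\infty h(y)\{\varphi(y-x)-\varphi(y+x)\}\,dy,\qquad h(y)=E\frac y{(y^2+\chi^2_{\nu_j-1})^{1/2}}.$$
We have $h(y)\lesssim y/\sqrt{\nu_j}$ for $\nu_j\ge3$, and always $h\le1$. So $\psi(x)\lesssim x/\sqrt{\nu_j}$. By Jensen's inequality, $h(y)\ge y/(y^2+\nu_j)^{1/2}$. Integrating over $[x+1,x+2]$ for $x\le\sqrt{\nu_j}$, and then using monotonicity, gives $\psi(x)\gtrsim1\wedge x/\sqrt{\nu_j}$.

Finally, the conditional mean of $\operatorname{sign}v_j$ is $2\Phi(x)-1$. The claims now follow from $|v_j|\le1$, the bound on $E\ell_j^6$ and (5.2). ∎

We also use a consequence of Chebyshev's inequality. Suppose that
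$$ES\ge0,\qquad\operatorname{var}S\lesssim R\,ES+R^2.\tag{5.3}$$
Then rejecting when $S>CR$ has any prescribed small error probability, both when $ES=0$ and when $ES\ge C'R$, for suitable constants $C$ and $C'$. For the average of $\xi_l^\top\xi_{l'}$ over distinct pairs of $K\ge2$ i.i.d. vectors with covariance $\Omega$,
$$ES=|E\xi_1|^2,\qquad\operatorname{var}S\le4\|\Omega\|_FES/K+4\|\Omega\|_F^2/K^2.\tag{5.4}$$

### 5.2 Lemmas for the lower bounds

For $\beta=(\beta_2,\dots,\beta_p)$ with $\beta_j\in\mathbb R^{j-1}$, now let $L$ be the matrix whose inverse has $j$th row $(-\beta_j^\top,1,0,\dots,0)$. We use the family
$$\mu=L\theta,\qquad\Sigma=L(I-\theta\theta^\top)L^\top,\qquad|\theta|\le1/4,\tag{5.5}$$
for which $\Delta=|\theta|^2/(1-|\theta|^2)\ge|\theta|^2$. All the claimed rates are bounded, so it suffices to consider a test that detects some $\delta\le1/16$.

Fix $\beta$ and the shared seed. Let $F(\theta)$ be the rejection probability, and let $P_{ly}(\theta)=P(Y_l=y)$. These functions integrate bounded functions against products of $N(\theta,I-\theta\theta^\top)$ densities. They are therefore smooth, with derivatives bounded uniformly in $\beta$ and the seed. Omitting messages of probability zero, define, for $\Lambda\succeq0$,
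$$J_l=\sum_y\frac{\nabla P_{ly}\nabla P_{ly}^\top}{P_{ly}},\qquad D_l(\Lambda)=\sum_y\frac{\langle\Lambda,\nabla^2P_{ly}\rangle^2}{P_{ly}}.$$

Let $s_l$ and $h_l$ be $\nabla P_{ly}/P_{ly}$ and $\langle\Lambda,\nabla^2P_{ly}\rangle/P_{ly}$ evaluated at $y=Y_l$. They are centered, and independent across machines. If $\phi\in[0,1]$ is the hub's test, then
$$\langle\Lambda,\nabla^2F\rangle=E\Big\{\phi\cdot\Big(\sum_{l\ne l'}s_l^\top\Lambda s_{l'}+\sum_lh_l\Big)\Big\}.$$
The Cauchy–Schwarz inequality gives
$$\langle\Lambda,\nabla^2F\rangle^2\le2\Big\|\sum_l\Lambda^{1/2}J_l\Lambda^{1/2}\Big\|_F^2+\sum_lD_l(\Lambda).\tag{5.6}$$

To bound the right side, we fix $\theta$ and one machine, drop the index $l$, and embed the machine in an auxiliary experiment. The splitting used for this is similar to the correlation shift of Hadar et al. (2019).

Let $(Z^\circ,u)$ have $m+1$ i.i.d. centered normal rows with covariance
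$$\begin{pmatrix}I_p/2&\theta\\ \theta^\top&1/2\end{pmatrix}.$$
Let $\omega$ consist of $Z^\circ$, $u$ and the private seed. Let $\zeta\in\mathbb R^{(m+1)\times p}$ and $e\in\mathbb R^{m+1}$ be standard Gaussian, with $\beta,\omega,\zeta,e$ independent. Set $w=u+e/\sqrt2$ and $X=(Z^\circ+\zeta/\sqrt2)L^\top$. In terms of columns,
$$X_j=X_{<j}\beta_j+Z_j^\circ+\zeta_j/\sqrt2.\tag{5.7}$$

If $|w|^2\ge m$, choose measurably an $m\times(m+1)$ matrix $O(w)$ with orthonormal rows and $O(w)w=\mathbf 1$. Let $Y'$ be the machine's message on the data $O(w)X$. If $|w|^2<m$, let $Y'$ be an extra symbol. Define
$$a=E(e\mid Y',X,\omega),\qquad Q=E(ee^\top-I\mid Y',X,\omega),\qquad M=E(aa^\top\mid X,\omega).$$
As functions of their arguments, these do not depend on $\beta$.

**Lemma 3.** *We have*
$$J\preceq C\,E(\zeta^\top M\zeta\mid\beta),\qquad D(\Lambda)\le C\,E\{\langle\Lambda,\zeta^\top Q\zeta-(\operatorname{tr}Q)I_p\rangle^2\mid\beta\}.\tag{5.8}$$
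*Moreover, conditionally on $(X,\omega)$ and for every fixed $x$,*
$$0\preceq M\preceq I,\qquad\operatorname{tr}M\lesssim b,\qquad E\|Q\|_F^2\lesssim b^2,\qquad E|Qx|^2\lesssim b|x|^2.\tag{5.9}$$

*Proof.* Give each row of $(\zeta,e)$ a small cross-covariance $\eta\in\mathbb R^p$. Given $w$, the rows of $X$ are then independent $N(w_i\mu,\Sigma)$, with $(\mu,\Sigma)$ given by the formulas in (5.5) at $\theta+\eta/2$. So
$$P(Y'=y)=P(\chi^2_{m+1}\ge m)\,P_y(\theta+\eta/2),$$
and the first factor is bounded below by an absolute constant.

On the Gaussian density, $\partial/\partial\eta_j$ acts as $\sum_i\partial^2/\partial\zeta_{ij}\partial e_i$ (Price, 1958). At $\eta=0$, the gradient and Hessian of the likelihood ratio are therefore $\zeta^\top e$ and $\zeta^\top(ee^\top-I)\zeta-\operatorname{tr}(ee^\top-I)I_p$. Conditioning on $(Y',\beta,\omega,\zeta)$ replaces $e$ by $a$ in the first, and $ee^\top-I$ by $Q$ in the second. Jensen's inequality gives (5.8).

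For (5.9), fix $(X,\omega)$. Then $Y'$ is a function of $e$ with at most $2^b+1$ values, and $M\preceq E(ee^\top)=I$. For unit $x$ and symmetric $B$ with $\|B\|_F=1$,
$$E\exp(tx^\top e)=\exp(t^2/2),\qquad E\exp\{\langle B,ee^\top-I\rangle/4\}\le\exp(1/8).$$
On a value of $Y'$ with probability $P$, Jensen's inequality thus gives $|a|^2\le2\log(1/P)$ and $\|Q\|_F\le4\log(1/P)+1/2$. The probability that $\log(1/P)$ exceeds $\log(2^b+1)+t$ is at most $\exp(-t)$. This proves the second and third bounds.

For the last bound, take $|x|=1$ and write $e=gx+e^\perp$ with $g=x^\top e$. Then $Qx=E\{(g^2-1)x+ge^\perp\mid Y'\}$. The trace bound, applied conditionally on $g$, gives
$$E|Qx|^2\le2+E\{g^2|E(e^\perp\mid Y',g)|^2\}\lesssim b.\qquad∎$$

Now take the $\beta_j\sim N(0,\tau_j^2I)$ independent. Let $\sigma_j>0$ be the smallest singular value of $X_{<j}$. Since $Z^\circ+\zeta/\sqrt2$ is standard Gaussian, the law of $X_{<j}$ depends on $\tau_2,\dots,\tau_{j-1}$ but not on $\theta$ or $\tau_j$. Given $\varepsilon>0$, we can thus choose the $\tau_j$ successively so that
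$$E\{1\wedge(\tau_j\sigma_j)^{-1}\}\le\varepsilon.\tag{5.10}$$
The constants in the $O(\varepsilon)$ terms below may depend on $k,m,p,b$, but not on $\theta$ or the seed.

Put
$$\Pi_j=(I+2\tau_j^2X_{<j}X_{<j}^\top)^{-1},\qquad\hat\zeta_j=\sqrt2\,\Pi_j(X_j-Z_j^\circ),\qquad\zeta_j'=\zeta_j-\hat\zeta_j,$$
with $\Pi_1=I$. The prior and the likelihood from (5.7) both factorize over $j$. Gaussian conditioning gives two facts.

- **(B1)** Given $(\omega,X_{<j})$, we have $\hat\zeta_j\sim N(0,\Pi_j)$.
- **(B2)** Given $(X,\omega,e)$, the $\zeta_j'$ are independent $N(0,I-\Pi_j)$.

The column space of $X_{<j}$ has codimension $\nu_j+1$. So (5.10) also gives $E(\operatorname{tr}\Pi_j)^2\le(\nu_j+1)^2+O(\varepsilon)$.

Let $\mathcal F_j=\sigma(\beta,\omega,\zeta_1,\dots,\zeta_j)$. The next lemma is the main step. The Cauchy–Schwarz inequality would give it with $m+1$ in place of $3\nu_j$. Averaging over $\beta_j$ removes the directions spanned by $X_{<j}$.

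**Lemma 4.** *Let $V$ be a function of $(\omega,X_{\le j},\beta_{>j})$, bounded in terms of $m,p,b$. Put $\mathcal V=E\|V-E(V\mid\mathcal F_{j-1})\|_F^2$. For vector-valued and matrix-valued $V$, respectively,*
$$\|E(\zeta_j^\top V\mid\mathcal F_{j-1})\|_2^2\le3\nu_j\mathcal V+O(\varepsilon),$$
$$\|E(\zeta_j^\top V\zeta_j-\operatorname{tr}V\mid\mathcal F_{j-1})\|_2^2\le18\nu_j^2\mathcal V+O(\varepsilon).$$

*Proof.* Condition on $\omega$, $\zeta_{<j}$ and all $\beta_i$ with $i\ne j$. Then $V=f(x+\zeta_j)$ for a fixed bounded function $f$, where $x=\sqrt2X_{<j}\beta_j$. The vector $x$ is Gaussian on the column space $\mathcal S$ of $X_{<j}$. Its density $\varpi$ there satisfies $E|\nabla\log\varpi|\le\sqrt p/(\tau_j\sigma_j)$.

Let $U$ be a smooth vector field on $\mathbb R^{m+1}$ that is bounded together with its derivatives. Let $B$ and $B^\perp$ be the diagonal blocks of its Jacobian on $\mathcal S$ and $\mathcal S^\perp$, and let $U^{\mathcal S}$ be its component in $\mathcal S$. On $\mathcal S$,
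$$(\operatorname{tr}B)^2-\operatorname{tr}(B^2)=\operatorname{div}_{\mathcal S}\{(\operatorname{tr}B)U^{\mathcal S}-BU^{\mathcal S}\}.$$
The left side is bounded. Integrating the right side by parts against $\varpi$ shows that its mean is $O\{1\wedge(\tau_j\sigma_j)^{-1}\}$. Also $\operatorname{tr}(B^2)\le\|B\|_F^2$, and the Cauchy–Schwarz inequality gives
$$(\operatorname{div}U)^2\le(\nu_j+2)\{(\operatorname{tr}B)^2+\|B^\perp\|_F^2\}.$$
Therefore
$$E\{\operatorname{div}U(x)\}^2\le3\nu_jE\|\nabla U(x)\|_F^2+O\{1\wedge(\tau_j\sigma_j)^{-1}\}.\tag{5.11}$$
For $j=1$, we have $\mathcal S=\{0\}$ and there is no error term.

Take $U(x)=E_{\zeta_j}f(x+\zeta_j)$, whose derivatives are bounded in terms of $m$ and the bound on $f$. In the vector case, the conditional expectation in the lemma is $\operatorname{div}U(x)$. Bessel's inequality for first-order Hermite coefficients bounds $\|\nabla U(x)\|_F^2$ by the total conditional variance of $V$.

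In the matrix case, the conditional expectation is $\sum_{i,i'}\partial_i\partial_{i'}U_{ii'}(x)$. Apply (5.11) first to the vector of row divergences of $U$, and then to each row of each $\partial_hU$. The resulting main term is $9\nu_j^2E\|\nabla^2U(x)\|_F^2$. By Bessel's inequality for second-order Hermite coefficients, $\|\nabla^2U(x)\|_F^2$ is at most twice the total conditional variance. In both cases, averaging and (5.10) finish the proof. ∎

### 5.3 Proof of Theorem 1

**(1) The upper bound.** If $k<k_0$, then $m>p$ and the claimed rate has order $\sqrt d/\nu\asymp\rho_p$. One machine sends the outcome of the test in Lemma 1(i). If $k\ge k_0$ and $kb\le d$, then again $m>p$, and we use Algorithm 1 with $s=p$.

Otherwise, put $q=p\wedge kb\ge d$, and form three groups of $K=\lfloor k/3\rfloor$ machines. Each group tests at level $\alpha/3$, and the hub rejects if any group does. A vote on zero coordinates is omitted.

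The first group votes on the first $p'=p\wedge(m-1)$ coordinates. Since $\rho_{p'}\lesssim\sqrt d/\nu$, for large $k_0$ it has power at least $1-\alpha$ whenever $\Delta_{p'}\ge\sqrt d/\nu$. If $p'<p$, then $d=\nu=1$. We may therefore assume
$$\Delta_{p-1}\le1,\qquad\sum_j\bar\theta_j^2\le2\sqrt d/\nu.\tag{5.12}$$

The second group votes on the first $p-q$ coordinates. It has power at least $1-\alpha$ if $\Delta_{p-q}\ge C/\sqrt{kq}$. When $q<p$, we have $q=kb\ge\nu$, so this threshold is at most a constant times the claimed rate.

It remains to detect $\sum_{j>p-q}\theta_j^2\ge CH_q/(k\sqrt b)$ under (5.12). The third group does this with Algorithm 2. Write $H=H_q$ and $v=(v_j)_{j>p-q}$. Since $H\gtrsim d/\nu$ and $b\le d$,
$$\sum_j\bar\theta_j^2\lesssim H/\sqrt b,\qquad\sum_{j>p-q}\nu_j^{-2}\le H/\nu\lesssim H^2/b.$$
Lemma 2 and Minkowski's inequality give $E|v|^6\lesssim H^3$.

Split each $v_j$ into $E(v_j\mid X_{<j})$ and a martingale difference. The martingale differences are uncorrelated, so Lemma 2 also gives
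$$\|\operatorname{cov}v\|_F\lesssim\Big\{\sum_{j>p-q}(Ev_j^2)^2\Big\}^{1/2}+\sum_j\bar\theta_j^2\lesssim H/\sqrt b.$$

Integration over the Cauchy threshold gives
$$E(\xi_{li}\mid x_l)=x_{li},\qquad E(\xi_{li}^2\mid x_l)=\pi(|x_{li}|+|x_{li}|^3/3).$$
Given $A$, the $\xi_l$ are thus i.i.d. with mean $AEv/\sqrt H$. Their covariance $\Omega$ is $A(\operatorname{cov}v)A^\top/H$ plus a diagonal matrix with entries at most $C\{1+E(|x_{li}|^3\mid A)\}$. For symmetric $B$,
$$E\|ABA^\top\|_F^2=b(\operatorname{tr}B)^2+b(b+1)\|B\|_F^2.$$
Together with $E|x_{li}|^6=15E|v|^6/H^3\lesssim1$, this yields $E\|\Omega\|_F^2\lesssim b$. All these bounds also hold under $H_0$.

Since $|AEv|^2\sim|Ev|^2\chi_b^2$, outside a set of $A$ of probability $\alpha/6$ we have both $\|\Omega\|_F\lesssim\sqrt b$ and $|AEv|^2\gtrsim b|Ev|^2$. For such $A$, (5.4) gives (5.3) with $R=\sqrt b/k$. By Lemma 2, $E(S\mid A)=0$ under $H_0$, and in general
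$$E(S\mid A)\gtrsim\frac bH\Big(1\wedge\sum_{j>p-q}\theta_j^2\Big).$$
Finally, $H/(k\sqrt b)\lesssim k^{-1/2}$, so the truncation at one has no effect when $k_0$ is large. This proves the upper bound.

**(2) The lower bound.** Put $q=p\wedge(d\vee kb)$. Let $\Lambda=\operatorname{diag}(\lambda_j)$, with $\lambda_j=1/\nu_j$ for $j>p-q$ and $\lambda_j=0$ otherwise. We first show that, for each machine and every fixed $\theta$ and shared seed,
$$E\|\Lambda^{1/2}J\Lambda^{1/2}\|_F^2\lesssim b+O(\varepsilon),\qquad ED(\Lambda)\lesssim q+O(\varepsilon).\tag{5.13}$$

Let $G=E(\zeta^\top M\zeta\mid\beta)$. The Frobenius norm is monotone on positive semidefinite matrices. So, by (5.8), the first claim reduces to bounding $\sum_{i,j}\lambda_i\lambda_jEG_{ij}^2$. For $i<j$, define
$$M_j=E(M\mid\mathcal F_j),\qquad V^j=E(M_j\zeta_j\mid\mathcal F_{j-1}),\qquad V_i^j=E(V^j\mid\mathcal F_i).$$
Integrating out the columns in (5.7) from the last one shows that $M_j$ is a bounded function of $(\omega,X_{\le j},\beta_{>j})$. In the same way, $V_i^j$ is a bounded function of $(\omega,X_{\le i},\beta_{>i})$.

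Apply Lemma 4 to the rows of $M_j$. Martingale increments are orthogonal, and $\|M\|_F^2\le\operatorname{tr}M\lesssim b$. Hence
$$\sum_j\lambda_jE|V^j|^2\le3\sum_jE\|M_j-M_{j-1}\|_F^2+O(\varepsilon)\lesssim b+O(\varepsilon).$$
For $i<j$, we have $G_{ij}=E\{E(\zeta_i^\top V_i^j\mid\mathcal F_{i-1})\mid\beta\}$. Jensen's inequality and a second application of Lemma 4 give
$$\sum_{i<j}\lambda_iEG_{ij}^2\le3\sum_{i<j}E|V_i^j-V_{i-1}^j|^2+O(\varepsilon)\le3E|V^j|^2+O(\varepsilon)$$
for each fixed $j$. So the off-diagonal terms contribute at most $Cb+O(\varepsilon)$.

On the diagonal, write $\zeta_j^\top M\zeta_j=\operatorname{tr}M+(\zeta_j^\top M\zeta_j-\operatorname{tr}M)$. The matrix case of Lemma 4, applied to $M_j$, gives
$$\sum_j\lambda_j^2EG_{jj}^2\lesssim b^2\sum_j\lambda_j^2+E\|M\|_F^2+O(\varepsilon)\lesssim b+O(\varepsilon),$$
because $\sum_j\lambda_j^2\le2/\nu$ and $b\le\nu$. This proves the first claim in (5.13).

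For the second claim, put $B=\sum_j\lambda_j(\hat\zeta_j\hat\zeta_j^\top-\Pi_j)$. By (B2), given $(X,\omega,e)$, the variable $\sum_j\lambda_j(\zeta_j^\top Q\zeta_j-\operatorname{tr}Q)$ has mean $\langle B,Q\rangle$. Its conditional variance is at most $\sum_j\lambda_j^2(4|Q\hat\zeta_j|^2+2\|Q\|_F^2)$. The matrix $B$ is a function of $(X,\omega)$, and by (B1) its summands are martingale differences. Therefore
$$E\langle B,Q\rangle^2\le E\langle B,ee^\top-I\rangle^2=2E\|B\|_F^2=2\sum_j\lambda_j^2E\{(\operatorname{tr}\Pi_j)^2+\operatorname{tr}\Pi_j^2\}.$$
Each $\hat\zeta_j$ is also a function of $(X,\omega)$, so (5.8) and (5.9) yield
$$ED(\Lambda)\lesssim\sum_j\lambda_j^2(\nu_j^2+b\nu_j+b^2)+O(\varepsilon)\lesssim q+O(\varepsilon).$$

Now let $\bar F$ be the average of $F$ over $\beta$ and the shared seed. We have $\bar F(0)\le\alpha$, and $\bar F\ge1-\alpha$ on the sphere $|\theta|^2=\delta$. So $\bar F(\theta)-(1/2-\alpha)|\theta|^2/\delta$ attains its minimum over the ball at an interior point. At that point $\nabla^2\bar F\succeq(1-2\alpha)\delta^{-1}I$. By (5.6), Jensen's inequality and (5.13),
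$$\{(1-2\alpha)H_q/\delta\}^2\le\langle\Lambda,\nabla^2\bar F\rangle^2\lesssim k^2b+kq+O(\varepsilon).$$
Letting $\varepsilon\to0$ gives $\delta\gtrsim H_q/(k^2b+kq)^{1/2}$. If $kb\le d$, then $q=d$, and this bound has order $\sqrt d/(\nu\sqrt k)\asymp\sqrt{p/(n\nu)}$. If $kb>d$, it has order $H_{p\wedge kb}/(k\sqrt b)$. ∎

### 5.4 Proof of Theorem 2

**(1) The upper bound.** For $k<k_0$ or $k\le d^2$, the claimed rate has order $\sqrt{p/(n\nu)}$, and Lemma 1 applies as before.

Otherwise, take $q=p\wedge\lfloor\sqrt k\rfloor\ge d$. Use the three groups of Section 5.3, with Algorithm 3 in the third. The claimed rate has order
$$R=\frac{q^{3/2}}{k(\nu+q)}\asymp\frac{W^{3/2}}{k},$$
because $W\asymp q(\nu+q)^{-2/3}$. The first group again lets us assume (5.12). If $q<p$, the second group detects $\Delta_{p-q}\ge C/\sqrt{kq}$, and $1/\sqrt{kq}\asymp R$.

In the third group, $K_j\gtrsim k/q\ge\sqrt k$, so $K_j\ge2$ for large $k_0$. Also $\sum_j(\nu_jK_j)^{-2}\lesssim W^3/k^2\asymp R^2$. Applying (5.4) to the independent statistics $S_j$ gives (5.3). By Lemma 2, $ES=0$ under $H_0$, and
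$$ES\gtrsim\sum_{j>p-q}(\nu_j^{-1}\wedge\theta_j^2)\ge\frac1{\nu+q}\wedge\sum_{j>p-q}\theta_j^2.$$
Since $R(\nu+q)\le k^{-1/4}$, the truncation has no effect when $k_0$ is large. This proves the upper bound.

**(2) The lower bound.** Put $q=p\wedge(d\vee\lfloor\sqrt k\rfloor)$ and $r=q\vee2$. Restrict $\theta$ to its last $q$ coordinates. Derivatives, the matrices $J_l$ and the columns of $\zeta$ are restricted in the same way.

We use a simpler prior. For $j\le p-q$, set $\beta_j=0$. For $j>p-q$, let the first $p-q$ entries of $\beta_j$ be independent $N(0,\tau^2)$, and let the others be zero. Then (B1) and (B2) hold for the last $q$ columns with the common matrix
$$\Pi=(I+2\tau^2X_{\le p-q}X_{\le p-q}^\top)^{-1}.$$
Moreover, the columns of $\hat\zeta$ are independent given $(\omega,X_{\le p-q})$. As $\tau\to\infty$, $\operatorname{tr}\Pi\to\nu+q$ boundedly, and the law of $\Pi$ does not depend on $\theta$. Fix $\tau$ so that $\|\operatorname{tr}\Pi\|_r\le2(\nu+q)$. The Gaussian matrix bound $E(\|\hat\zeta\|_{\rm op}\mid\Pi)\le\sqrt{\operatorname{tr}\Pi}+\sqrt q$ and Gaussian concentration give
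$$\big\|\,\|\hat\zeta\|_{\rm op}^2\big\|_r\lesssim\nu+q.\tag{5.14}$$

We claim that, for each machine and every fixed $\theta$,
$$\|\operatorname{tr}J\|_r\lesssim\nu+q,\qquad\Big\|\sup_{0\preceq\Lambda\preceq I}D(\Lambda)^{1/2}\Big\|_r\lesssim\sqrt q\,(\nu+q).\tag{5.15}$$
Here $Y'$ takes at most three values. Let $a_y$ and $Q_y$ be the values of $a$ and $Q$ at $Y'=y$, multiplied by $P(Y'=y\mid X,\omega)^{1/2}$. They are functions of $(X,\omega)$, and $|a_y|+\|Q_y\|_F\lesssim1$ by (5.9). With $\Xi_y=\|\zeta^\top Q_y\zeta-(\operatorname{tr}Q_y)I_q\|_F$, (5.8) gives
$$\operatorname{tr}J\lesssim\sum_yE(|\zeta^\top a_y|^2\mid\beta),\qquad\sup_{0\preceq\Lambda\preceq I}D(\Lambda)\lesssim q\sum_yE(\Xi_y^2\mid\beta).$$
By (B2), $|\zeta'^\top a_y|^2$ is stochastically dominated by $C\chi_q^2$. Together with (5.14), this proves the first bound in (5.15).

For the second bound, condition on $(X,\omega)$ and write $\zeta=\hat\zeta+(I-\Pi)^{1/2}g$, with $g$ standard Gaussian. Separating the constant, linear and centered quadratic terms in $g$ gives
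$$E(\Xi_y\mid X,\omega)\lesssim\|\hat\zeta\|_{\rm op}^2+\sqrt{q\operatorname{tr}\Pi}+\sqrt q\,\|\hat\zeta\|_{\rm op}+q.$$
Also $|\nabla_g\Xi_y|\le2\|Q_y\zeta\|_{\rm op}\lesssim\|\hat\zeta\|_{\rm op}+\|Q_y\zeta'\|_F$. By Gaussian concentration, the last term has conditional $L^r$ norm $\lesssim\sqrt q$. The Maurey–Pisier inequality states that
$$\|f(g)-Ef(g)\|_r\le C\sqrt r\,\big\||\nabla f(g)|\big\|_r$$
for locally Lipschitz $f$ (Pisier, 1986, Theorem 2.2). With (5.14), it yields $\|\Xi_y\|_r\lesssim\nu+q$, which proves (5.15).

Without a shared seed, $F(0)\le\alpha$ and $F\ge1-\alpha$ on $|\theta|^2=\delta$ for every $\beta$. We now use Alexandrov's contact-set argument (Gilbarg and Trudinger, 2001, Section 9.1). If $|z|<(1-2\alpha)/\sqrt\delta$, then $F(\theta)-z^\top\theta$ has an interior minimum on the ball $|\theta|^2\le\delta$. At that point $\nabla F=z$ and $\nabla^2F\succeq0$. By the area formula, the average of $\det(\nabla^2F)1\{\nabla^2F\succeq0\}$ over the ball is at least $\{(1-2\alpha)/\delta\}^q$. By Fubini's theorem, there is a fixed $\theta$ with
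$$E\big[\det(\nabla^2F)1\{\nabla^2F\succeq0\}\big]\ge\{(1-2\alpha)/\delta\}^q.\tag{5.16}$$

At this $\theta$, and for each $\beta$, put $\bar J=\sum_lJ_l$ and $\Lambda=(I+q\bar J/\operatorname{tr}\bar J)^{-1}$, with $\Lambda=I$ if $\bar J=0$. Then $0\preceq\Lambda\preceq I$, $\det\Lambda\ge2^{-q}$ and $\|\Lambda^{1/2}\bar J\Lambda^{1/2}\|_F\le\operatorname{tr}\bar J/\sqrt q$. When $\nabla^2F\succeq0$, the arithmetic–geometric mean inequality and (5.6) give
$$\det(\nabla^2F)^{1/q}\le\frac2q\langle\Lambda,\nabla^2F\rangle\lesssim\frac{\operatorname{tr}\bar J}{q^{3/2}}+\frac1q\Big\{\sum_lD_l(\Lambda)\Big\}^{1/2}.$$
Taking $L^r$ norms and using (5.15), (5.16) and Minkowski's inequality, we obtain
$$\frac1\delta\lesssim(\nu+q)\Big(\frac k{q^{3/2}}+\frac{\sqrt k}{\sqrt q}\Big).$$
The cases $q=d$, $q=\lfloor\sqrt k\rfloor$ and $q=p$ give the three stated rates. ∎

### 5.5 Proof of Theorem 3

Let $W_l\in\mathbb R^{m\times(p-1)}$, $z_l\in\mathbb R^m$ and $\beta\in\mathbb R^{p-1}$ be independent and standard Gaussian. For $\sigma>0$ and $\vartheta\in\{0,\sqrt\delta\}$, give machine $l$ the data matrix
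$$\big(W_l,\ W_l\beta+\sigma(\vartheta\mathbf 1+z_l)\big).$$
Given $\beta$, all rows are i.i.d. normal with a positive definite covariance, and $\Delta=\vartheta^2$.

Fix $W_l$, $z_l$ and the seeds. The message is then a measurable function $f$ of the last column, with finitely many values. Since $m\le p-1$, the matrix $W_l$ has rank $m$ almost surely, so $W_l\beta$ has a Gaussian density on $\mathbb R^m$. Apply continuity of translation in $L^1_{\rm loc}$ to the indicator of each value of $f$. This gives
$$P_\beta\big[f\{W_l\beta+\sigma(\vartheta\mathbf 1+z_l)\}\ne f(W_l\beta)\big]\to0\qquad(\sigma\to0).$$

By dominated convergence and a union bound, all $k$ messages under $\vartheta=0$ and $\vartheta=\sqrt\delta$ coincide with probability tending to one. The two rejection probabilities, averaged over $\beta$, therefore differ by $o(1)$. The average under $\vartheta=\sqrt\delta$ is at least the infimum in the theorem, and the average under $\vartheta=0$ is at most the supremum. ∎
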